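# The Le Cam distance for a model of independent non identically distributed observations with small densities

Claude

*Autonomous unpublished manuscript*

**Summary:** Independent observations with densities $h(i/n,\cdot)$ on the unit interval are compared with bivariate Gaussian white noise with signal $h^{1/2}$. The parameter space consists of all conditional densities in a sufficiently large Hölder ball of smoothness $\alpha$ that are bounded below by $\epsilon\le 1/2$, where $\epsilon$ may depend on $n$. We determine Le Cam's $\Delta$-distance up to constant factors, uniformly in $\epsilon$. For fixed $\epsilon$ the experiments are asymptotically equivalent exactly when $\alpha>1$, as conjectured by Jähnisch and Nussbaum, who required $\alpha>3$. For $\epsilon\to0$ the condition for equivalence changes form at $\alpha=(7+\sqrt{41})/4$. Above this value it is dictated by densities that decrease linearly towards the boundary of the unit square.

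*AMS subject classifications:* Primary 62B15; Secondary 62G07, 62G20

*Key words and phrases:* deficiency distance, conditional densities, small densities, boundary effect, likelihood process, Gaussian coupling

## 1 Introduction and main result

Global Gaussian approximation of nonparametric experiments goes back to Brown and Low [4] for Gaussian regression and to Nussbaum [13] for i. i. d. observations on the unit interval. Grama and Nussbaum [9] treated non-Gaussian regression, Brown et al. [3] gave explicit equivalence maps for densities, and Reiß [16] treated multivariate Gaussian regression. Jähnisch and Nussbaum [11] considered independent observations whose density varies smoothly with the index. They obtained a white noise approximation on the unit square under two restrictions: Hölder smoothness $\alpha>3$, and a fixed positive lower bound on the densities.

The role of such a lower bound was studied by Ray and Schmidt-Hieber [14, 15] for i. i. d. data in one dimension. For smoothness $1/2<\beta\le1$, and under conditions on the parameter space, they found the squared Le Cam distance to be of order

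$$1\wedge n^{\frac{1-2\beta}{2\beta+1}}\sup_f\int_0^1 f^{-\frac{2\beta+3}{2\beta+1}}. \tag{1.1}$$

Their upper bound rests on the Haar basis and does not reach higher smoothness or the multivariate case. Their lower bounds cover all $\beta$. They are stated for classes with a flatness condition, which forces the derivatives to be small wherever the density is small.

In this paper we find the order of the Le Cam distance in the model of [11], for every smoothness index and every lower bound $\epsilon\le1/2$, without a flatness condition. The answer contains a term that has no counterpart in (1.1).

Let $\mathcal C^\alpha(M)$ be the Hölder ball of radius $M$ on $[0,1]^2$. The norm is the sum of the sup-norms of all derivatives of order at most $[\alpha]$ and, for noninteger $\alpha$, of the Hölder seminorms of index $\alpha-[\alpha]$ of the highest ones. Put

$$\Sigma=\Big\{h\in\mathcal C^\alpha(M):\ h\ge\epsilon,\ \int_0^1h(s,t)\,dt=1\text{ for all }s\Big\}.$$

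The two experiments, indexed by $h\in\Sigma$, are

$$E_n:\quad X_{1n},\dots,X_{nn}\text{ independent},\quad X_{in}\sim h(i/n,\cdot),$$

$$F_n:\quad dy(s,t)=h^{1/2}(s,t)\,ds\,dt+\tfrac12n^{-1/2}dW(s,t),\quad (s,t)\in[0,1]^2,$$

where $W$ is a Brownian sheet. Define

$$A_n=n^{-\frac{\alpha-1}{\alpha+1}}\,\epsilon^{-\frac{\alpha+3}{\alpha+1}},\qquad B_n=n^{-\frac{2\alpha-1}{2\alpha+1}}\,\epsilon^{-2}\,(\log n)^{-\frac{4\alpha}{2\alpha+1}}.$$

**Theorem 1.1** *For every $\alpha>0$ there is $M_0(\alpha)$ with the following property. For $M\ge M_0(\alpha)$ there are positive constants $c,C,n_0$, depending only on $\alpha$ and $M$, such that*

$$c\,\min(1,A_n+B_n)\ \le\ \Delta^2(E_n,F_n)\ \le\ C\,\min(1,A_n+B_n)$$

*for all $n\ge n_0$ and all $0<\epsilon\le1/2$.*

Shrinking the parameter space cannot increase $\Delta$. The upper bound therefore holds for all $M>0$, all $0<\epsilon<1$ and all subsets of $\Sigma$. In particular it contains Theorem 1.1 of [11].

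For $\alpha>1$, the inequality $\frac{\alpha-1}{\alpha+3}\le\frac{2\alpha-1}{4\alpha+2}$ holds exactly when $\alpha\le\alpha_*:=(7+\sqrt{41})/4\approx3.35$. This gives the following criteria.

**Corollary 1.2** *Let $M\ge M_0(\alpha)$ and $\epsilon=\epsilon_n\in(0,1/2]$.*

*a) For $\alpha\le1$, $E_n$ and $F_n$ are not asymptotically equivalent.*

*b) For $1<\alpha\le\alpha_*$, they are asymptotically equivalent if and only if $\epsilon_n\,n^{\frac{\alpha-1}{\alpha+3}}\to\infty$.*

*c) For $\alpha>\alpha_*$, they are asymptotically equivalent if and only if $\epsilon_n\,n^{\frac{2\alpha-1}{4\alpha+2}}(\log n)^{\frac{2\alpha}{2\alpha+1}}\to\infty$.*

**Remark 1.3** For fixed $\epsilon\le1/2$ and $\alpha>1$, the distance has order $n^{-(\alpha-1)/(2\alpha+2)}$. Sufficiency of $\alpha>1$ was conjectured in [11, Remark 1.3], where necessity is attributed to the thesis [10].

**Remark 1.4** The term $A_n$ comes from densities that are of order $\epsilon$ on a set of fixed area. It is what (1.1) suggests with effective smoothness $\beta=\alpha/2$. The term $B_n$ comes from densities that behave like $\epsilon+t$ near the edge $t=0$. For $\alpha>\alpha_*$ one can have $A_n\to0$ while the distance stays bounded away from zero. Thus the bivariate analogue of (1.1) is false on ordinary Hölder balls.

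**Remark 1.5** Localization, splitting into independent factors and coupling of likelihood processes follow [13, 9, 11]. In place of a Hungarian construction we use a coupling by stochastic localization. This device is known from Eldan, Mikulincer and Zhai [7], and a form controlling projections through the score function is due to Fang and Koike [8]; see also Ruan [17]. Bonis [1] estimated such scores by Stein's method. The version needed here is proved as Theorem 4.1. Its hypothesis bounds a weighted average of the squared jumps, which is what gives the correct logarithm in $B_n$.

Matching design points with order statistics is an idea of Brown et al. [2]. Generating artificial observations from a preliminary estimator is used by Low and Zhou [12]. The lower bound compares Bayes risks, as in [5, 14], with a decision problem that detects statistical curvature in the sense of Efron [6].

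**Remark 1.6** All densities considered here have support $[0,1]$. Location families on the real line (cf. [11, Remark 1.5]) are not covered.

## 2 The local approximation

The *error* of a Markov kernel at $h$ is the total variation distance between its output and the target distribution, both under $h$. Thus $\Delta$ is the infimum of the uniform errors that can be achieved in both directions. For real $m>0$, define $F_m$ as above, and let $P_m$ be the experiment of a Poisson process on $[0,1]^2$ with intensity $mh$.

We write $L=\log n$. Unless stated otherwise, constants, including those implied by $\lesssim$ and $\asymp$, depend only on $\alpha$ and $M$. The letter $\eta$ denotes positive constants depending only on $\alpha$, which may change from line to line. Throughout, $n$ is large, uniformly in $\epsilon$.

The two relevant length scales are

$$\delta=(\epsilon/n)^{1/(2\alpha+2)},\qquad\tau=(nL)^{-1/(2\alpha+1)}.$$

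In terms of these,

$$A_n=\frac1{n\epsilon\delta^4}=\frac{\delta^{2\alpha-2}}{\epsilon^2},\qquad B_n=\frac1{n\epsilon^2\tau^2L^2}=\frac{\tau^{2\alpha-1}}{\epsilon^2L}.\tag{2.1}$$

The upper bound is trivial unless $\alpha>1$ and $A_n+B_n\le1$. We assume both in Sections 2–4. With $r_n=n^{-\alpha/(2\alpha+2)}$, it follows that

$$\delta^{\alpha-1}\le\epsilon,\qquad\tau^\alpha\le\epsilon,\qquad\epsilon\ge n^{-\frac{2\alpha-1}{4\alpha+2}}L^{-1}\ge n^\eta r_n\ge n^{-1/2+\eta}.\tag{2.2}$$

**Fact 2.1** (cf. [13]) *Let the observations of two experiments be realized on one probability space, with their distributions under a parameter $h_0$. Suppose that their distributions under $h$ have densities $\Lambda_0(h),\Lambda_1(h)$ with respect to those under $h_0$. Then the conditional distribution of either observation given the other is a kernel whose error at $h$ is at most*

$$H(\Lambda_0(h),\Lambda_1(h)):=\big(E(\Lambda_0^{1/2}(h)-\Lambda_1^{1/2}(h))^2\big)^{1/2}.$$

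*For independent couplings of several factors, $H^2$ is at most the sum of its values for the factors.*

Indeed, the kernel replaces a likelihood ratio by its conditional expectation, which contracts the $L^1$-distance. We also use the usual Hellinger distance between distributions. For Poisson processes with intensities $v,v'$, its square is at most $\int(\sqrt v-\sqrt{v'})^2$.

We will split the unit square according to a preliminary estimate $g$ of $h$. From now on, "polynomial" means a polynomial in $(s,t)$ of degree at most $[\alpha]$. For a dyadic square $Q$, let $V_j$ be the space of functions $p/g$ on $Q$, where $p$ is a polynomial on each of the $4^j$ dyadic subsquares of generation $j$. Put $\|\varphi\|^2=n\int_Q\varphi^2g$.

**Definition 2.2** *Let $n^{-2}\le\ell\le n^{-\eta_0}$, and let $J$ be the smallest integer with $2^{-2\alpha J}\le\ell$. A dyadic square $Q$ of side $d$ is $\ell$-regular for $g$ if there is a function $k:Q\to[0,2L\ell]$ such that*

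$$nd^{2\alpha}\int_Q g^{-1}\le C_0,\qquad d^\alpha\le C_0\epsilon,\tag{R1}$$

$$\varphi^2(x)\le C_0\,4^jk(x)\|\varphi\|^2\qquad(x\in Q,\ \varphi\in V_j,\ j\le J),\tag{R2}$$

$$n\int_Qk\varphi^2g\le C_0\,\ell\,\|\varphi\|^2\qquad(\varphi\in V_J).\tag{R3}$$

One may think of $1/\ell$ as the effective number of observations in $Q$. The constants $C_0=C_0(\alpha,M)$ and $\eta_0=\eta_0(\alpha)>0$ are those provided by the next lemma.

**Lemma 2.3** *For suitable $C_0,\eta_0$ and every $g\in\Sigma$, there is a finite partition of $[0,1]^2$ into dyadic squares $Q$, each $\ell_Q$-regular for $g$, with*

$$\sum_Q\ell_Q\lesssim A_n+B_n.$$

On a regular square the Poisson and Gaussian likelihood processes can be coupled.

**Theorem 2.4** *Fix $N\ge1$ and put $m=n/N$. Let $Q$ be $\ell$-regular for $g\in\Sigma$, and let $h_0\in\Sigma$ satisfy $g/2\le h_0\le2g$ on $Q$. For large $n$, the restrictions of $P_m$ and $F_m$ to $Q$ have a coupling under $h_0$ such that*

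$$H^2(\Lambda_0(h),\Lambda_1(h))\le C(\alpha,M,N)\,\ell\,e^{3\rho^2},\qquad\rho^2=m\int_Q\frac{(h-h_0)^2}{h_0},$$

*for all $h\in\Sigma$ with $g/2\le h\le2g$ on $Q$.*

The last local result connects the fixed design with the Poisson process. It does not use the standing assumptions on $\alpha$ and $\epsilon$.

**Lemma 2.5** *Let $n/3\le m\le n$, and let $s_1<\dots<s_m$ be points of $[0,1]$ with $|s_j-j/m|\le2/m$. Let $g$ be a positive $C^1$ conditional density such that $g(s',t)\le2g(s,t)$ whenever $|s-s'|\le Ln^{-1/2}$. There are kernels in both directions between $P_m$ and the experiment of independent $X_j\sim h(s_j,\cdot)$, depending on $g$ but not on $h$, with the following property. At every $C^1$ conditional density $h=g+u$ with $|u|\le g/2$, their errors are at most $C(n^{-1}+T(g,u)^{1/2})$, where $C$ is absolute and*

$$T(g,u)=\int_{[0,1]^2}\frac{(\partial_su)^2+\|u/g\|_\infty^2(\partial_sg)^2+L^2u^2}{g}.$$

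These three results are proved in Section 4.

## 3 Globalization of the results

Let $\Sigma_0\subset\Sigma$ be a finite $n^{-2}$-net in the sup-norm. The preliminary estimators take values in $\Sigma_0$. Suppose that two experiments share an independent factor. We may estimate the center from that factor, keep the factor, and apply the local kernel for the estimated center to the remaining data. The resulting error is at most the expectation of the local error.

**Lemma 3.1** *In each of $P_m$ and $F_m$ with $n/5\le m\le n$, and in the fixed design experiment of Lemma 2.5, there is an estimator $g\in\Sigma_0$ such that, uniformly over $h\in\Sigma$,*

$$E\|g-h\|_2^2\lesssim r_n^2,\qquad E\|\nabla(g-h)\|_2^2\lesssim n^{-\frac{\alpha-1}{\alpha+1}},\qquad P(\|g-h\|_\infty>Cr_nL^2)\le n^{-1}.$$

*Proof:* Divide the unit square into squares of side $d\asymp n^{-1/(2\alpha+2)}$. On each, take an $L^2$-orthonormal basis of polynomials $\phi$, so that $\|\phi\|_\infty\lesssim1/d$. We estimate the coefficients $\int\phi h$ as follows.

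In $P_m$, sum $\phi/m$ over the observed points. This is unbiased.

In the fixed design experiment, use $m^{-1}\sum_j\phi(s_j,X_j)$. The bias is $O(1/n)$, because $s\mapsto\int\phi(s,t)h(s,t)\,dt$ has supremum and total variation $O(1)$.

In $F_m$, subdivide further into squares $c$ of area $a\asymp1/n$. Let $\bar y_c=a^{-1}\int_cdy$, and use

$$\sum_c\Big(\bar y_c^2-\frac1{4ma}\Big)\int_c\phi.$$

The terms in parentheses are independent and have bounded subexponential norms. The mean of each lies between the extreme values of $h$ on $c$, so the bias is $O(n^{-1/2})$.

In all three cases, Bernstein's inequality shows that a coefficient error exceeds $Cyn^{-1/2}$ with probability at most $2e^{-y}$, for $y\ge1$. The resulting piecewise polynomial $\tilde h$ therefore satisfies

$$E\|\tilde h-h\|_2^2\lesssim r_n^2,\qquad E\|\tilde h-h\|_\infty^2\lesssim r_n^2L^2,\qquad P(\|\tilde h-h\|_\infty>Cr_nL)\le n^{-1}.$$

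Let $g$ be an element of $\Sigma_0$ nearest to $\tilde h$ in the norm $\|\cdot\|_2+L^{-1}\|\cdot\|_\infty$. The triangle inequality gives the first and third assertions. For $u\in\mathcal C^\alpha(2M)$, Taylor expansion on each square and equivalence of norms for polynomials give $\|\nabla u\|_2\lesssim d^{-1}\|u\|_2+d^{\alpha-1}$. This gives the second assertion. □

By (2.2), with probability at least $1-1/n$ we have $|h-g|\le g/4$. A second estimator then attains the local Hellinger rate on each regular square.

**Lemma 3.2** *Let $Q$ be $\ell$-regular for $g\in\Sigma_0$. In each of $P_{n/5}$ and $F_{n/5}$ there is an estimator $h_Q\in\Sigma_0$, with $g/2\le h_Q\le2g$ on $Q$, such that*

$$P\Big(n\int_Q\frac{(h-h_Q)^2}{h_Q}>C_1y^2\Big)\le Ce^{-y^2},\qquad1\le y\le L,$$

*for all $h\in\Sigma$ with $|h-g|\le g/4$.*

*Proof:* Let $\phi$ be the vector formed by an orthonormal basis of $(V_0,\|\cdot\|)$. Define

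$$\Phi(q)=n\int_Q\phi\,q\quad\text{(Poisson case)},\qquad\Phi(q)=2n\int_Q\phi\sqrt{gq}\quad\text{(Gaussian case)}.$$

Estimate $\Phi(h)$ by summing $5\phi$ over the Poisson points, or by $2n\int_Q\phi\sqrt g\,dy$. The error $\zeta$ has a bounded number of coordinates, each centered with variance at most $10$. In the Poisson case the jumps are $O(\sqrt{L\ell})=O(n^{-\eta})$, by (R2). Hence in both cases $P(|\zeta|>Cy)\le Ce^{-y^2}$ for $1\le y\le L$.

Among the $q\in\Sigma_0$ with $g/2\le q\le2g$ on $Q$, let $h_Q$ be one for which $\Phi(q)$ is nearest to the estimate. Comparison with the point of the net nearest to $h$ gives

$$|\Phi(h_Q)-\Phi(h)|\le2|\zeta|+1.$$

Put $f=(h_Q-h)/g$. Then $\Phi(h_Q)-\Phi(h)=n\int_Q\phi f\omega g$, where $\omega=1$ or $\omega=2\sqrt g/(\sqrt{h_Q}+\sqrt h)$. In either case $1/2\le\omega\le2$. By Taylor's theorem and (R1), $f$ is within distance $C$ of an element of $V_0$. Replacing one factor $f$ by that element, we obtain

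$$\tfrac12\|f\|^2\le n\int_Qf^2\omega g\le(\|f\|+C)(2|\zeta|+1)+2C\|f\|.$$

Thus $\|f\|\lesssim1+|\zeta|$, which proves the lemma. □

*Proof of the upper bound in Theorem 1.1:* We first show that

$$\Delta^2(E_n,P_n)\lesssim A_n+B_n.\tag{3.1}$$

Split the observations by the parity of the index. Both halves satisfy the design condition of Lemma 2.5, and every $g\in\Sigma$ satisfies its condition on $g$, by (2.2). Estimate $g$ from one half and replace the other half by a Poisson process. Then estimate $g$ from this process and replace the first half. The two processes together are equivalent to $P_n$.

In each step, outside an event of probability $1/n$, Lemma 3.1 bounds the expectation of $T(g,h-g)$ by a constant times

$$\frac{n^{-(\alpha-1)/(\alpha+1)}+r_n^2L^2}{\epsilon}+\frac{r_n^2L^4}{\epsilon^2}\,\sup_{g\in\Sigma}\int\frac{(\partial_sg)^2}{g}.$$

The first term is $O(A_n)$. If $\alpha\ge2$, integration by parts in $\int\partial_sg\,\partial_s\log g$ shows that the supremum is $O(L)$. Since $r_n^2\epsilon^{-2}\le n^{-\eta}B_n$, the second term is then $O(B_n)$. If $\alpha<2$, the supremum is $O(1/\epsilon)$, and $A_n\le1$ gives $\epsilon\ge n^{-1/5}$. Hence

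$$r_n^2\epsilon^{-3}=A_n(n\epsilon^{2\alpha})^{-1/(\alpha+1)}\le n^{-\eta}A_n,$$

and the second term is $O(A_n)$. This proves (3.1).

Next we show that

$$\Delta^2(P_n,F_n)\lesssim A_n+B_n.\tag{3.2}$$

Fix a multiple $N$ of $5$ with $N\ge6C_1$. By sufficiency, $P_n$ and $F_n$ are equivalent to products of $N$ copies of $P_{n/N}$ and $F_{n/N}$, respectively. We exchange the factors one at a time.

At each step, at least $2N/5$ of the other factors are of the same type. They provide two independent copies of $P_{n/5}$ or two of $F_{n/5}$. From the first copy compute $g$, and form the partition of Lemma 2.3. From the second compute the estimators $h_Q$. To the factor being exchanged, apply Theorem 2.4 independently on each $Q$, with center $h_Q$.

Condition on $g$, and suppose that $|h-g|\le g/4$. The choice of $N$ gives $P(6\rho_Q^2>y^2)\le Ce^{-y^2}$ for $1\le y\le L$. Since $H^2\le2$, the squared Hellinger distance on $Q$ has expectation at most

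$$C\ell_Q\,E\big[e^{3\rho_Q^2}1\{6\rho_Q^2\le L^2\}\big]+Ce^{-L^2}\lesssim\ell_Q.$$

By Fact 2.1 and Lemma 2.3, the exchange has error $O(n^{-1}+(A_n+B_n)^{1/2})$ in both directions. As $A_n\ge1/n$ and $N$ is fixed, (3.2) follows. The triangle inequality completes the proof. □

## 4 Proofs of Theorem 2.4 and Lemmas 2.3 and 2.5

### 4.1 Coupling of likelihood processes

Let $\Pi$ be a Poisson process with finite intensity measure $\mu$, and put $\tilde\Pi=\Pi-\mu$. We write $\tilde\Pi(\varphi)=\int\varphi\,d\tilde\Pi$, and $\|\cdot\|_4$ for the $L^4$-norm of a random variable. Recall that

$$E\,\tilde\Pi(\varphi)^4=3\Big(\int\varphi^2d\mu\Big)^2+\int\varphi^4d\mu.\tag{4.1}$$

**Theorem 4.1** *Let $\psi$ be a bounded measurable function with values in a Euclidean space. Put $a=|\psi|^2$, $X=\tilde\Pi(\psi)$ and $\Gamma=\int\psi\psi^{\top}d\mu$. Let $\lambda_-$ and $\lambda_+$ be the extreme eigenvalues of $\Gamma$. Assume that $\lambda_-\ge\max(1,\sup a^2)$ and*

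$$\int a\,\langle w,\psi\rangle^2d\mu\le\langle w,\Gamma w\rangle\quad\text{for all }w.\tag{4.2}$$

*Then, on an extension of the probability space, there is $G\sim N(0,\Gamma)$ such that*

$$\|\langle v,X-G\rangle\|_4\le C|v|\sqrt{\log(e\lambda_+/\lambda)}\qquad\text{whenever }\Gamma v=\lambda v.$$

*The constant $C$ is absolute.*

*Proof:* All constants in this proof are absolute. Let $Z$ be an independent standard normal vector. For $\sigma>0$ put

$$Y_\sigma=X+\sqrt\sigma Z,\qquad U_\sigma=\sigma^{-1/2}E[Z\mid Y_\sigma].$$

Gaussian integration by parts gives $E\nabla F(Y_\sigma)=E[F(Y_\sigma)U_\sigma]$ for smooth compactly supported $F$. Define

$$\xi_\sigma=Y_\sigma-(\Gamma+\sigma)U_\sigma=E[X\mid Y_\sigma]-\Gamma U_\sigma,\qquad\beta(\sigma)=\sup_{\langle w,\Gamma w\rangle=1}\|\langle w,\xi_\sigma\rangle\|_4.$$

By (4.2) and $\lambda_-\ge1$, we have $\int\langle w,\psi\rangle^4d\mu\le\langle w,\Gamma w\rangle^2$. Hence

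$$\|\langle w,Y_\sigma\rangle\|_4\le2\langle w,(\Gamma+\sigma)w\rangle^{1/2},\qquad\|\langle w,U_\sigma\rangle\|_4\le2\sigma^{-1/2}|w|.\tag{4.3}$$

The first bound also holds for $\sigma=0$. In particular, $\beta(\sigma)\le4\sqrt{\lambda_+}$ for $\sigma\ge1$.

For $\varphi\in L^2(\mu)$ and $y=\int\varphi\psi\,d\mu$, Bessel's inequality gives $\langle y,\Gamma^{-1}y\rangle\le\int\varphi^2d\mu$. Since $U_\sigma=(\Gamma+\sigma)^{-1}(Y_\sigma-\xi_\sigma)$, it follows that

$$\Big\|\Big\langle\int\varphi\psi\,d\mu,\ U_\sigma\Big\rangle\Big\|_4\le(2+\beta(\sigma))\Big(\int\varphi^2d\mu\Big)^{1/2}.\tag{4.4}$$

*Step 1: a recursion for $\beta$.* Fix $w$ with $\langle w,\Gamma w\rangle=1$ and put $f=\langle w,\psi\rangle$. For $0<r<\sigma$, write $Y_\sigma=Y_{\sigma-r}+\sqrt rZ'$ with an independent standard normal $Z'$. Mecke's formula gives

$$E[F(Y_\sigma)\tilde\Pi(\varphi)]=\int\varphi(x)\,E[F(Y_\sigma+\psi(x))-F(Y_\sigma)]\,\mu(dx).\tag{4.5}$$

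Since $\Gamma w=\int f\psi\,d\mu$, we obtain

$$E[F(Y_\sigma)\langle w,\xi_\sigma\rangle]=\int f\,E\big[F(Y_\sigma+\psi)-F(Y_\sigma)-\langle\psi,\nabla F(Y_\sigma)\rangle\big]d\mu.$$

On $\{a>r\}$, apply (4.5) again to the difference of the values of $F$. On $\{a\le r\}$, write that difference as $\int_0^1\langle\psi,\nabla F(Y_\sigma+\theta\psi)\rangle d\theta$. Remove all gradients by integration by parts in $Y_{\sigma-r}$. Remove the shifts $\theta\psi$ by a change of measure for $Z'$. The right side becomes $E[F(Y_\sigma)R]$, where

$$R=\Big\langle\int f\chi\psi\,d\mu,\ U_{\sigma-r}\Big\rangle+\tilde\Pi(f1_{\{a>r\}}).$$

Here $\chi=-1$ on $\{a>r\}$, and on $\{a\le r\}$

$$\chi(x)=\int_0^1\exp\Big(\frac{\theta\langle\psi(x),Z'\rangle}{\sqrt r}-\frac{\theta^2a(x)}{2r}\Big)d\theta-1.$$

Thus $\langle w,\xi_\sigma\rangle=E[R\mid Y_\sigma]$.

On both sets, $\|\chi(x)\|_4^2\lesssim a(x)/r$. Apply (4.4) conditionally on $Z'$, and then Minkowski's inequality and (4.2). The first term of $R$ has $L^4$-norm at most

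$$(2+\beta(\sigma-r))\Big(\int f^2(x)\|\chi(x)\|_4^2\,\mu(dx)\Big)^{1/2}\lesssim r^{-1/2}(1+\beta(\sigma-r)).$$

For the second term, (4.2) gives $\int_{a>r}f^2d\mu\le1/r$. If $\{a>r\}$ is nonempty, then also

$$f^2\le\sup a/\lambda_-\le1/\sup a\le1/r.$$

By (4.1), this term has norm $O(r^{-1/2})$. We have proved

$$\beta(\sigma)\le C_2\,r^{-1/2}(1+\beta(\sigma-r)).$$

Iteration with $r=4C_2^2$ yields $\beta(\sigma)\lesssim1+\sqrt{\lambda_+}\,e^{-c\sigma}$ for $\sigma\ge1$. One more application, with $r=\sigma/2$, gives, after decreasing $c$,

$$\beta(\sigma)\lesssim\sigma^{-1/2}\big(1+\sqrt{\lambda_+}\,e^{-c\sigma}\big),\qquad\sigma\ge2.\tag{4.6}$$

*Step 2: construction of $G$.* Let $B$ be a Brownian motion independent of $\Pi$. Put $O_t=tX+B_t$ and

$$M_t=E[X\mid O_{t'},\,t'\le t]=E[X\mid O_t].$$

By Lévy's characterization, $\bar B_t=O_t-\int_0^tM_{t'}\,dt'$ is a Brownian motion in the filtration of $O$. Let $\gamma_t=\Gamma(1+t\Gamma)^{-1}$, so that $\gamma_t'=-\gamma_t^2$. Then $G=\int_0^\infty\gamma_t\,d\bar B_t$ has law $N(0,\Gamma)$. Moreover,

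$$d(\gamma_tO_t)=\gamma_t\,d\bar B_t+\gamma_t(M_t-\gamma_tO_t)\,dt,$$

and $\gamma_tO_t\to X$ as $t\to\infty$. Hence

$$X-G=\int_0^\infty\gamma_t(M_t-\gamma_tO_t)\,dt.$$

For $\sigma=1/t$, the vector $M_t-\gamma_tO_t$ has the law of $\sigma(\Gamma+\sigma)^{-1}\xi_\sigma$. For a unit eigenvector $v$ with eigenvalue $\lambda$, Minkowski's inequality therefore gives

$$\|\langle v,X-G\rangle\|_4\le\int_0^\infty\frac{\lambda}{(\lambda+\sigma)^2}\,\|\langle v,\xi_\sigma\rangle\|_4\,d\sigma.$$

*Step 3: estimation of the integral.* Put $\sigma_0=2+(2c)^{-1}\log(\lambda_+/\lambda)$. By (4.3) the integrand is $O(\sigma^{-1/2})$, so the interval $(0,\sigma_0)$ contributes $O(\sqrt{\sigma_0})$. By (4.6), the rest is at most a constant times

$$\int_0^\infty\frac{\lambda^{3/2}\,d\sigma}{(\lambda+\sigma)^2\sqrt\sigma}+\sqrt{\lambda_+/\lambda}\int_{\sigma_0}^\infty e^{-c\sigma}d\sigma\lesssim1.\qquad\square$$

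*Proof of Theorem 2.4:* In this proof, constants may depend on $N$. Let $\mu$ be the measure with density $mh_0$ on $Q$. Conditions (R1)–(R3) remain true, with another constant, when $g$ and $n$ are replaced by $h_0$ and $m$. We make this replacement in $V_j$ and in $\|\cdot\|$, which becomes the norm of $L^2(\mu)$.

Let $\phi_j$ be the vector formed by an orthonormal basis of $V_j\ominus V_{j-1}$, where $V_{-1}=\{0\}$. Put

$$\lambda_j=\frac{c}{4^j(j+1)^2\ell},\qquad\psi=\big(\sqrt{\lambda_j}\,\phi_j\big)_{0\le j\le J}.$$

The eigenvalues of $\Gamma$ are the $\lambda_j$. By (R2), $|\phi_j|^2\lesssim4^jk$, so $a\lesssim ck/\ell$. For small fixed $c$, condition (4.2) follows from (R3). Also $\sup a\lesssim L$, whereas

$$\lambda_J\gtrsim\ell^{1/\alpha-1}L^{-2}\ge n^\eta.$$

Theorem 4.1 therefore applies. Define $W(\phi_j)$ as $\lambda_j^{-1/2}$ times the corresponding block of $G$. Extend $W$, with independent normal variables, to an isonormal Gaussian process on $L^2(\mu)$. The pair $(\Pi,W)$ determines a coupling of the two observations under $h_0$. Decomposing $\varphi\in V_j$ into its orthogonal components, we get

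$$\|\tilde\Pi(\varphi)-W(\varphi)\|_4\lesssim2^j(j+1)^{3/2}\sqrt\ell\,\|\varphi\|.\tag{4.7}$$

For the same $\varphi$, (R2) and (R3) give

$$\int\varphi^4d\mu\lesssim4^j\ell\,\|\varphi\|^4,\qquad\|\varphi\|_\infty\lesssim2^j\sqrt{L\ell}\,\|\varphi\|\le2^j\ell^{1/4}\|\varphi\|.\tag{4.8}$$

Now let $f=(h-h_0)/h_0$, so that $\|f\|=\rho$ and $-3/4\le f\le3$. Approximate $h-h_0$ by Taylor polynomials on the subsquares of each generation, and take successive differences. By (R1), this gives $f=\sum_{j=0}^Jf_j+f_*$, with $f_j\in V_j$ and

$$\|f_j\|\lesssim(1+\rho)2^{-\alpha j},\qquad\|f_*\|+\|f_*\|_\infty\lesssim2^{-\alpha J}\le\sqrt\ell.$$

Since $\alpha>1$, the bounds (4.7) and (4.8) can be summed over $j$. Using (4.1) for $f_*$, we obtain

$$\|\tilde\Pi(f)-W(f)\|_4\lesssim(1+\rho)\sqrt\ell,\qquad\Big(\int f^4d\mu\Big)^{1/4}+\|f\|_\infty\lesssim(1+\rho)\,\ell^{1/4}.\tag{4.9}$$

With $\bar f=2(\sqrt{1+f}-1)$, the likelihood ratios are given by

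$$\log\Lambda_0=\tilde\Pi(\log(1+f))+\int(\log(1+f)-f)\,d\mu,\qquad\log\Lambda_1=W(\bar f)-\tfrac12\|\bar f\|^2.$$

Both $\log(1+f)$ and $\bar f$ equal $f+O(f^2)$. The two nonrandom terms differ by $O(\int|f|^3d\mu)$, and $\int|f|^3d\mu\le\rho(\int f^4d\mu)^{1/2}$. Thus (4.1) and (4.9) imply

$$\|\log\Lambda_0-\log\Lambda_1\|_4\lesssim(1+\rho)^3\sqrt\ell.$$

Finally, $E\Lambda_0^2=e^{\rho^2}$ and $E\Lambda_1^2=e^{\|\bar f\|^2}\le e^{4\rho^2}$. The inequality $(\sqrt x-\sqrt y)^2\le(x+y)(\log x-\log y)^2$ and the Cauchy–Schwarz inequality give

$$H^2(\Lambda_0,\Lambda_1)\lesssim\ell(1+\rho)^6e^{2\rho^2}\lesssim\ell e^{3\rho^2}.\qquad\square$$

### 4.2 Construction of the partition

*Proof of Lemma 2.3:* We use only $g\in\mathcal C^\alpha(M)$ and $g\ge\epsilon$, so the symmetries of the unit square may be applied freely.

For a dyadic square $Q$ of side $d$, let $I_Q$ and $S_Q$ be the minimum and maximum of $g$ on $Q$. Every polynomial satisfies $p^2(x)\lesssim|Q'|^{-1}\int_{Q'}p^2$ on every square $Q'$. Hence (R2) and (R3) always hold with

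$$k=\ell=\bar\ell(Q):=\frac{S_Q}{nd^2I_Q^2}\gtrsim n^{-1}.$$

We use this choice except in the last step of the proof.

Call a dyadic square a *$\delta$-square* if its side lies in $(\delta/2,\delta]$, and define $\tau$-squares likewise. By (2.2), every $\delta$-square satisfies (R1). Also

$$\bar\ell(Q)\lesssim\frac1{n\delta^2\epsilon}+\frac{S_Q-I_Q}{n\delta^2\epsilon^2}.\tag{4.10}$$

The first term equals $\delta^2A_n$, and its sum over all $\delta$-squares is $O(A_n)$. The second term can be omitted if $S_Q\lesssim I_Q$.

If $\alpha\ge2$ and both $y$ and $2x-y$ lie in the unit square, positivity of $g$ gives

$$g(y)\le g(y)+g(2x-y)\le2g(x)+|y-x|^2\max\|D^2g\|,\tag{4.11}$$

where the maximum is over the segment from $y$ to $2x-y$.

*The case $\delta^2\le\epsilon$.* Use the partition into $\delta$-squares. If $\alpha<2$, then $\delta\le\epsilon$ by (2.2), so $S_Q\lesssim I_Q$ for all $Q$. If $\alpha\ge2$, the same follows from (4.11) for squares not meeting the boundary. For each of the $O(1/\delta)$ other squares, the second term of (4.10) is $O(1/(n\delta\epsilon^2))=O(\delta A_n)$. Thus the sum is $O(A_n)$, and each $\bar\ell(Q)$ is $O(\delta)$.

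*The case $\delta^2>\epsilon$.* By (2.2), $\alpha>3$. The definition of $\delta$ gives $\epsilon<\delta^2<n^{-1/\alpha}$. Since $\epsilon\ge n^{-1/2}$, it also gives $\delta^2\ge n^{-3/(2\alpha+2)}$. Comparing exponents, we find

$$\delta\le n^{-\eta}\tau,\qquad\tau^3\le n^{-\eta}\delta^2,\qquad\epsilon\le n^{-\eta}\tau^{2+1/(2\alpha+1)}.\tag{4.12}$$

Call a $\tau$-square *steep* if it meets the boundary and the maximum of $|\nabla g|$ on it is at least $\tau L$. Outside the steep squares we use $\delta$-squares. Each of these has $\bar\ell(Q)\lesssim\delta^2+\tau^2L^2/\delta\le n^{-\eta}$, by (4.10), (2.1) and (4.12).

*Step 1: $\delta$-squares meeting the boundary.* There are $O(1/\delta)$ of them, and $S_Q-I_Q\lesssim\tau L\delta$ on each. The second terms in (4.10) sum to at most a constant times

$$\frac{\tau L}{n\delta^2\epsilon^2}=B_n\frac{\tau^3L^3}{\delta^2}\le B_n.$$

*Step 2: the other $\delta$-squares.* Let $x_Q$ minimize $g$ on $Q$, and put $a_Q=\|D^2g(x_Q)\|+\delta$. Since the third derivatives are bounded, (4.11) gives $S_Q\le2I_Q+Ca_Q\delta^2$. We therefore need to consider only the *low* squares, those with $I_Q<a_Q\delta^2$. For these, the second term of (4.10) is $O(a_Q/(n\epsilon^2))$. We claim that

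$$\sum_{Q\text{ low}}a_Q\lesssim L/\delta.\tag{4.13}$$

This suffices, since $L/(n\delta\epsilon^2)=B_n\tau^2L^3/\delta\le B_n$.

For any fixed $C_3$, the squares with $a_Q\le C_3\delta$ contribute $O(1/\delta)$ to (4.13). Now fix $a\ge C_3\delta$ and consider the low squares with $a<a_Q\le2a$. Positivity of $g$ on the disc of radius $\delta/2$ about $x_Q$ gives $|\nabla g(x_Q)|\lesssim a\delta$. Hence $|\nabla g|\lesssim a\delta$ on all of $Q$.

Cover the unit square by $O(a^{-2})$ discs of radius $ca$, with $c$ small, and take $C_3$ large. Suppose a disc contains one of these points $x_Q$. Then there is a unit vector $e$ with $|\partial_e^2g|\ge a/2$ on the intersection of the doubled disc with the unit square. In this convex set, $\{|\partial_eg|\le Ca\delta\}$ meets each line parallel to $e$ in length $O(\delta)$, so it has area $O(a\delta)$. It contains every square under consideration whose point $x_Q$ lies in the disc.

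Thus there are $O(a/\delta)$ such squares per disc, and $O(1/(a\delta))$ in total. Summing over $O(L)$ dyadic values of $a$ proves (4.13).

*Step 3: subdivision of the steep squares.* Let $R$ be steep and put $b=\max_R|\nabla g|$. On the concentric square with three times the side, intersected with $[0,1]^2$, the gradient varies by $O(\tau)=o(b)$. After a symmetry we may therefore assume that $b/2\le\partial_tg\le2b$ there.

Divide $R$ into equal dyadic squares of side $d\asymp\tau b^{1/(2\alpha+1)}$. By (4.12),

$$nd^{2\alpha+1}L\asymp b,\qquad\epsilon\le n^{-\eta}bd.\tag{4.14}$$

Each of these squares satisfies (R1), because $d^\alpha\le\tau^\alpha\le\epsilon$ and

$$\int_Qg^{-1}\le d\int_0^d\frac{dt}{\epsilon+bt/2}\lesssim\frac{dL}b.$$

Put

$$\ell_*=\frac{b}{nd\epsilon^2L^2}\asymp d\,b^{\frac{2\alpha-1}{2\alpha+1}}B_n.\tag{4.15}$$

Arrange the squares in columns parallel to the $t$-axis. The widths of all columns in all steep squares sum to $O(1)$. Apart from a bounded number of squares, we will show that each column contributes $O(dB_n)$.

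For $i\ge1$, the $i$-th square above the lowest one has $I_Q\gtrsim ibd$ and $S_Q\lesssim I_Q$. Together these squares contribute $O(L/(nbd^3))$, which is $O(\ell_*)$ by (4.14).

The lowest square satisfies

$$\bar\ell(Q)\lesssim\frac{I_Q+bd}{nd^2I_Q^2}\lesssim L^2\ell_*\lesssim\tau L^2B_n.$$

In particular, all values of $\ell$ used in steep squares are at most $n^{-\eta}$. The choice $\bar\ell(Q)$ is sufficient in three cases:

- If $b<L^{-4}$, then $L^2\ell_*\lesssim dB_n$, since $(2\alpha-1)/(2\alpha+1)>1/2$.
- If $I_Q\ge\epsilon L$, the first inequality of the last display gives $\bar\ell(Q)\lesssim\ell_*$.
- At most four squares contain a corner of $[0,1]^2$, and each contributes $O(B_n)$.

*Step 4: the remaining squares.* Let $Q$ be the lowest square of a column, with $b\ge L^{-4}$ and $I_Q<\epsilon L$, and suppose it contains no corner. We show that $Q$ is $\ell_*$-regular, with

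$$k=\ell_*\big(1+L\epsilon^2/g^2\big).$$

Clearly $k\le2L\ell_*$ and $\ell_*\ge n^{-2}$.

The lower edge of $Q$ lies on $t=0$. Otherwise we would have $g\ge bd/2>\epsilon L$ on $Q$. Since $Q$ contains no corner, (4.11) applies along this edge and gives $g(s,0)\lesssim\epsilon L+d^2\lesssim d^2$.

The subsquares of generation $J$ have side

$$d_J\asymp d\,\ell_*^{1/(2\alpha)}\asymp d^2(\epsilon^2L)^{-1/(2\alpha)}.$$

Since $\epsilon<n^{-1/\alpha}$, we conclude that on $Q$

$$g(s,t)\asymp g(s,0)+bt,\qquad\epsilon\le g(s,0)\le n^{-\eta}bd_J.\tag{4.16}$$

Fix this value of $\eta$. Let $Q'$ be a subsquare of generation $j\le J$, with side $d'=2^{-j}d$, and let $p$ be a polynomial. We prove that

$$\frac{p^2(x)}{g^2(x)}\lesssim\frac b{d'}\Big(\frac1{Lg^2(x)}+\frac1{(bd')^2}\Big)\int_{Q'}\frac{p^2}g\quad(x\in Q'),\qquad L\epsilon^2\int_{Q'}\frac{p^2}{g^3}\lesssim\int_{Q'}\frac{p^2}g.\tag{4.17}$$

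The first inequality gives (R2), because $b/(nd')=2^j\ell_*\epsilon^2L^2$ and $\epsilon L\le bd'$. The second, with $j=J$, gives (R3).

If $Q'$ does not meet $t=0$, then $g\gtrsim bd'$ on $Q'$, and $g$ varies there by a bounded factor. Both inequalities follow at once.

Otherwise write $Q'=K\times[0,d']$. Put $p_0=\max_K|p(\cdot,0)|$ and $p_1=\max_{Q'}|p|$. Equivalence of norms for polynomials gives $|p(s,t)-p(s,0)|\lesssim p_1t/d'$. We claim that

$$\int_{Q'}\frac{p^2}g\gtrsim\frac{d'}b\,(Lp_0^2+p_1^2).\tag{4.18}$$

The bound with $p_1^2$ alone follows from $g\lesssim bd'$. For $n^{-\eta}d'\le t\le n^{-\eta/2}d'$ we have $g\lesssim bt$ and

$$\int_Kp^2(s,t)\,ds\ge d'(cp_0^2-Cn^{-\eta}p_1^2).$$

Integrating against $dt/(bt)$ over this range, and adding the first bound, proves (4.18).

Now $p^2(s,t)\lesssim p_0^2+p_1^2(t/d')^2$ and $g\gtrsim\epsilon+bt$. Hence

$$\frac{p^2}{g^2}\lesssim\frac{p_0^2}{g^2}+\frac{p_1^2}{(bd')^2},\qquad\int_{Q'}\frac{p^2}{g^3}\lesssim\frac{d'}b\Big(\frac{p_0^2}{\epsilon^2}+\frac{Lp_1^2}{(bd')^2}\Big).$$

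With (4.18) and $\epsilon L\le bd'$, these prove (4.17). By (4.15), $\ell_*\lesssim dB_n$, and the lemma follows. □

### 4.3 Poissonization

*Proof of Lemma 2.5:* We pass through the experiment of $m$ i. i. d. pairs with density $h$ on the square. Their first coordinates are uniform. Ordering the pairs by these coordinates, $S_1<\dots<S_m$, loses no information.

For $s,s'\in[0,1]$, abbreviate $g=g(s,\cdot)$ and $g'=g(s',\cdot)$, and likewise for $u$. Consider the kernel that keeps a point $t$ with probability $\min(1,g'(t)/g(t))$, and otherwise draws a point from the density proportional to $(g'-g)_+$. It sends $g+u$ to

$$g'+u-\frac ug(g-g')_++z\,(g'-g)_+,$$

where the number $z$ satisfies $|z|\le\|u/g\|_\infty$. Suppose that $|s-s'|\le Ln^{-1/2}$. By the Cauchy–Schwarz inequality, the squared Hellinger distance of this density from $g'+u'$ is at most

$$C|s-s'|\int_{s\wedge s'}^{s\vee s'}q(v)\,dv,\qquad q(v)=\int_0^1\frac{(\partial_su)^2+\|u/g\|_\infty^2(\partial_sg)^2}{g}(v,t)\,dt.$$

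Apply this kernel to the $j$-th observation, from $s_j$ to $S_j$ or in the reverse direction. In the first direction the $S_j$ are simulated.

Put $D=\max_j|S_j-s_j|$. The Dvoretzky–Kiefer–Wolfowitz inequality gives $ED^2\lesssim1/n$ and $P(D>Ln^{-1/2})\le1/n$. Each $v$ lies between $s_j$ and $S_j$ for at most $2mD+5$ indices $j$. Conditionally on the $S_j$, and on the event $D\le Ln^{-1/2}$, the squared Hellinger distances therefore sum to at most $CD(mD+1)\int q$. This has expectation $O(\int q)$. So the error is $O(n^{-1}+(\int q)^{1/2})$ in both directions.

It remains to compare the i. i. d. pairs with $P_m$. Put $m'=L\sqrt m$.

Given the pairs, keep a Poisson number of them with mean $m-m'$, and add an independent Poisson process with intensity $m'g$. Except with probability $1/n$, enough pairs are available. The resulting intensity is $mh-m'u$.

Conversely, given the Poisson process, add one with intensity $m'g$ and select $m$ points at random. Except with probability $1/n$, this is possible. The selected points are i. i. d. with density $h-m'u/(m+m')$.

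In both cases the squared Hellinger distance from the target is $O(L^2\int u^2/g)$. □

## 5 Proof of the lower bound

We first compare products of three-point experiments. Let $\mu$ be a finite measure, and let $f$ satisfy

$$\|f\|_\infty\le\tfrac12,\qquad\int f\,d\mu=0,\qquad\int f^2d\mu=1.$$

Put $\kappa=(\int f^4d\mu)^{1/2}$. For $\theta\in\{-1,0,1\}$, let $\mathcal P$ be the experiment of a Poisson process with intensity $(1+\theta f)\mu$. Let $\mathcal G$ be the experiment of an isonormal process on $L^2(\mu)$ shifted by $2(\sqrt{1+\theta f}-1)$. Their $K$-fold products are indexed by $\{-1,0,1\}^K$.

**Lemma 5.1** *There are absolute constants $c_1,c_2>0$ such that $\|f\|_\infty^2\le c_1\kappa$ implies*

$$\Delta(\mathcal P^K,\mathcal G^K)\ge c_2\min(1,\kappa\sqrt K)\qquad\text{for all }K\ge1.$$

*Proof:* First take $K=1$ and the uniform prior. Consider a decision problem with a neutral action, whose gain is always $1/2$, and with actions $a\in[1/2,2]$. The gains of $a$ at $\theta=-1,0,1$ are

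$$\frac12-\frac1{8a},\qquad\frac12+\frac{e^{-1/2}}4,\qquad\frac12-\frac a8.$$

All gains lie in $[1/4,3/4]$. Let $\Lambda_\pm$ be the likelihood ratios of $\pm1$ with respect to $0$, and put

$$U=\tfrac12\log(\Lambda_+/\Lambda_-),\qquad V=-1-\log(\Lambda_+\Lambda_-).$$

Optimizing over the actions shows that the Bayes gain is $\frac12+\frac1{12}e^{-1/2}E_0\Psi$, where

$$\Psi=\Big(1-e^{-V/2}\cosh\big((|U|-\log2)_+\big)\Big)_+.$$

Note that $0\le\Psi\le|V|/2$.

Consider any sequence of pairs $(\mu,f)$ with $\|f\|_\infty^2/\kappa\to0$. Since $\kappa\le\|f\|_\infty$, both $\kappa$ and $\|f\|_\infty$ tend to zero. Taylor expansion gives, under $\theta=0$ and with remainders in $L^1$,

$$\begin{aligned}\mathcal P:&\quad U=\tilde\Pi(f)+o(1),&V/\kappa&=\tilde\Pi(f^2/\kappa)+o(1),\\\mathcal G:&\quad U=W(f)+o(1),&V/\kappa&=\tfrac12W(f^2/\kappa)+o(1).\end{aligned}$$

For $V$ in $\mathcal P$, we used $-\log(1-f^2)=f^2+O(f^4)$. In $\mathcal G$, the two shifts have sum $-f^2/2+O(f^4)$, and their squares have sum $2f^2+O(f^4)$. For $U$, we used $\int|f|^3d\mu\le\kappa$.

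Pass to a subsequence along which $\kappa^{-1}\int f^3d\mu\to\varrho\in[-1,1]$. The functions $f$ and $f^2/\kappa$ have norm one and tend to zero uniformly. By the central limit theorem, $(U,V/\kappa)$ converges in law to $(Z_1,Z_2)$ in $\mathcal P$ and to $(Z_1,Z_2/2)$ in $\mathcal G$. Here $Z_1,Z_2$ are standard normal with correlation $\varrho$.

The variables $V/\kappa$ are uniformly integrable. Hence $E_0\Psi/\kappa$ converges to $z(\varrho)/2$ in $\mathcal P$ and to $z(\varrho)/4$ in $\mathcal G$, where

$$z(\varrho)=E\big[(Z_2)_+\,1\{|Z_1|<\log2\}\big].$$

The function $z$ is continuous and positive on $[-1,1]$. Therefore, if $c_1$ is small, the Bayes gains $p$ in $\mathcal P$ and $q$ in $\mathcal G$ satisfy $p-q\ge c\kappa$, with an absolute $c>0$.

For general $K$, use the uniform prior and choose one action per coordinate. Define the overall gain as the probability of at least $x=\lceil Kq\rceil$ successes in independent trials whose success probabilities are the $K$ individual gains. This is a multilinear, increasing function of those gains. The posterior is a product, so the coordinatewise Bayes rule is optimal. The two Bayes gains are thus

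$$P(\mathrm{Bin}(K,p)\ge x)\qquad\text{and}\qquad P(\mathrm{Bin}(K,q)\ge x).$$

The derivative of $y\mapsto P(\mathrm{Bin}(K,y)\ge x)$ is $K\,P(\mathrm{Bin}(K-1,y)=x-1)$. By Stirling's formula it is at least $c\sqrt K$ for $q\le y\le\min(3/4,q+K^{-1/2})$. The two gains therefore differ by at least $c_2\min(1,\kappa\sqrt K)$. Bayes gains for a gain function with values in $[0,1]$ differ by at most $\Delta$. □

*Proof of the lower bound in Theorem 1.1:* Increasing $\epsilon$ shrinks $\Sigma$. For $\alpha>1$, we may therefore assume $A_n+B_n\le1$, since otherwise we can increase $\epsilon$ until equality holds. For $\alpha\le1$, the class contains a $C^1$ class with $\epsilon=1/2$. It then suffices to treat $\alpha=1$ and $\epsilon=1/2$, where $A_n=4$, by the first construction below.

Both constructions use families

$$h_\theta=g+\sum_{i=1}^K\theta_iu_i,\qquad\theta\in\{-1,0,1\}^K.$$

The center $g=g(t)\ge2\epsilon$ does not depend on $s$. The $u_i$ are disjointly supported translates of one function $u$, with $\int u\,dt=0$ and $n\int u^2/g=1$. The translations leave $g$ unchanged on the supports.

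On such a family, $P_n$ and $F_n$ are equivalent to $\mathcal P^K$ and $\mathcal G^K$, where $f=u/g$ and $\mu$ has density $ng$ on the support of $u$. We will have $\|f\|_\infty^2/\kappa\to0$, so in particular $h_\theta\ge g/2\ge\epsilon$. Lemmas 5.1 and 2.5 then give

$$\Delta(E_n,F_n)\ge c_2\min(1,\kappa\sqrt K)-C\sqrt T-C/n,\qquad T=\max_\theta T(g,h_\theta-g).\tag{5.1}$$

Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$.

*The term $A_n$.* Let $g=2\epsilon+(1-2\epsilon)g_0$, where $g_0$ is a fixed smooth density vanishing on $[0,1/2]$. Let $D\ge1$ be a constant to be chosen. The implied constants below do not depend on $D$.

Place $K\asymp1/(D\delta^2)$ disjoint rectangles of size $D\delta\times\delta$ in $[0,1]\times[0,1/2]$, and put

$$u(s,t)=w\,\phi(s/(D\delta))\,\phi'(t/\delta).$$

The normalization gives $w^2\asymp\epsilon/(nD\delta^2)=\delta^{2\alpha}/D$. Hence all $h_\theta$ have Hölder norm bounded by a constant depending only on $\alpha$. By (2.1),

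$$\|f\|_\infty^2\asymp\kappa^2\asymp\frac{\delta^2A_n}D\to0,\qquad K\kappa^2\asymp\frac{A_n}{D^2}.$$

Also, for large $n$,

$$T\lesssim\frac Kn\big((D\delta)^{-2}+L^2\big)\lesssim\frac{A_n}{D^3}.$$

For a sufficiently large fixed $D$, (5.1) yields $\Delta(E_n,F_n)\gtrsim\sqrt{A_n}$.

*The term $B_n$.* It remains to treat $\alpha>1$ and $A_n\le B_n\le1$. The inequality $A_n\le B_n$ implies $\epsilon^{\alpha-1}\le n^{-2\alpha/(2\alpha+1)}$, and hence $\epsilon\le\tau^2L$. Together with (2.2), this gives $\log(\tau/\epsilon)\asymp L$.

Let

$$g(t)=2\epsilon+2(1-2\epsilon)t\asymp\epsilon+t.$$

Fix a smooth function $\phi_1$ on $[0,\infty)$, supported in $[0,1)$, with $\phi_1(0)=1$ and $\int\phi_1=0$. Place $K\asymp1/\tau$ squares of side $\tau$ along the edge $t=0$, and put

$$u(s,t)=w\,\phi(s/\tau)\,\phi_1(t/\tau).$$

The normalization now reads $nw^2\tau L\asymp1$, that is, $w\asymp\tau^\alpha$. The Hölder norms are again bounded by a constant depending only on $\alpha$. The two constructions together determine $M_0(\alpha)$. Furthermore,

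$$\kappa^2=n\int\frac{u^4}{g^3}\asymp\frac{nw^4\tau}{\epsilon^2}\asymp\tau B_n,\qquad\|f\|_\infty^2\asymp\frac{w^2}{\epsilon^2}\asymp L\kappa^2.$$

Thus $\|f\|_\infty^2/\kappa\lesssim L\sqrt\tau\to0$ and $K\kappa^2\asymp B_n$. Finally,

$$T\lesssim\frac1{n\tau^3}=B_n\frac{\epsilon^2L^2}{\tau}=o(B_n).$$

By (5.1), $\Delta(E_n,F_n)\gtrsim\sqrt{B_n}$. This completes the proof of Theorem 1.1. □
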